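\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\EV}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lmm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]

\title{Optimal Estimation of Kernel Spectra and Entropies\\ Using Products of Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel entropies are functions of the spectrum of a covariance operator $G$. Sanchez Giraldo, Rao and Principe showed that the Gram matrix of $N$ observations recovers this spectrum with $\ell_2$ error $O(N^{-1/2})$, in any dimension. In this paper, a different estimator is built from the same matrix. For every bounded kernel and every distribution, it recovers all but the largest $N^{\gamma}$ eigenvalues with $\ell_2$ error $O((N\log N)^{-1/2})$, for any fixed $\gamma>1/3$. Both the rate and the exponent $1/3$ are optimal. The same construction attains the minimax rate for $\tr(G^\alpha)$, which is $(N\log N)^{1-\alpha}+N^{-1/2}$ for $\alpha>1$, and for the von Neumann entropy in rank $d$, which is $d/(N\log N)+N^{-1/2}\log d$. In the worst case, these quantities are therefore no harder to estimate than their counterparts for discrete distributions. The main tool is a noncommutative version of the occupancy counts of a sample.
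\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}
%----------------------------------------------------------------------
A normalized positive definite kernel turns a probability distribution into an operator $G$ of unit trace. The R\'enyi and von Neumann entropies of $G$ measure the spread of the distribution without reference to a density. This approach was proposed by Sanchez Giraldo, Rao and Principe \cite{SRP}, was developed further in \cite{Bach}, and underlies the Vendi score for generative models \cite{Vendi}. In applications $G$ is unknown, and its eigenvalues $\lambda_j$ are replaced by the eigenvalues $\widehat\lambda_j$ of a normalized Gram matrix. The justification is the convergence theorem \cite[Theorem 6.2]{SRP} (see also \cite{Rosasco}), according to which
\begin{equation}\label{eq:source}
\sum_j(\widehat\lambda_j-\lambda_j)^2=O\Big(\frac{\log(2/\delta)}{N}\Big)
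\end{equation}
with probability $1-\delta$, whatever the dimension. An error of order $N^{-1/2}$ for $\tr(G^\alpha)$ is also asserted there for all $\alpha>1$. We will see that no estimator has this accuracy when $\alpha<3/2$.

Later work on kernel entropies has mostly kept the Gram eigenvalues. Bach \cite{Bach} obtains a rate close to $N^{-1/2}$ for the von Neumann entropy under conditions on the density and the kernel. Without such conditions, Ospanov and Farnia \cite{OF} prove dimension-free bounds for $\alpha\ge2$, and an error of order $\sqrt{d/N}\log(Nd)$ for the von Neumann entropy with $d$ features. The bias of that estimator is studied in \cite{FJO}. Guarantees for better estimators rely on a model for the data. Koltchinskii \cite{Kolt} treats Gaussian vectors and smooth functionals. Kong and Valiant \cite{KV} recover a spectrum from fewer observations than dimensions when the data are linear images of vectors with independent coordinates. They use unbiased estimators of $\tr(G^k)$, which are extended to sampled features in \cite{Chun}.

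Much more is known for discrete distributions, which correspond to the kernel $\mathbf 1\{x=y\}$. There, the best estimators perform with $N$ observations as the empirical distribution does with $N\log N$. This holds for entropy and power sums \cite{VV,JVHW,WY} and for the sorted probabilities in $\ell_1$ \cite{HJW}. These methods start by counting how often each symbol occurs, and with a general kernel there is nothing to count. The lack of a known eigenbasis can be costly: given copies of a quantum state of dimension $d$, estimating the von Neumann entropy takes $d^2$ copies up to logarithmic factors. Chen, Gao and Wang \cite{CGW} attain the optimal number in that model by estimating a polynomial of high degree without bias, a strategy that we also follow.

Here we show that, when a Gram matrix is observed, the discrete rates hold for every bounded kernel and every distribution. Theorem \ref{thm:spectrum} replaces $1/N$ in \eqref{eq:source} by $1/(N\log N)$ for the sum over $j>N^\gamma$, with any $\gamma>1/3$. Such a restriction on $j$ is necessary. In the stronger norms $\ell_p$, $1<p<2$, the whole spectrum is then recovered at the optimal rate. Theorem \ref{thm:entropy} gives optimal rates for $\tr(G^\alpha)$ and for the von Neumann entropy. Our statistics are linear combinations of the moment estimators of \cite{KV}. The new observation is that their generating function is the trace of a product of contractions, which controls the fluctuations of all orders at once.

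Section \ref{sec:setting} fixes the setting and examines the plug-in estimator on an example. Section \ref{sec:counts} defines the occupancy counts of a Gram matrix. Sections \ref{sec:spectrum} and \ref{sec:entropy} apply them to the spectrum and to the entropies, and Section \ref{sec:lower} gives the matching lower bounds. Auxiliary results are collected in the appendix.

%----------------------------------------------------------------------
\section{Covariance Operators and the Plug-in Estimator}\label{sec:setting}
%----------------------------------------------------------------------
Let $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a measurable map from $\mathcal X$ into a separable real Hilbert space $\mathcal H$. Our only standing assumption is $\kappa(x,x)\le1$. Any bounded kernel, and in particular any kernel allowed in \cite[Theorem 6.2]{SRP}, satisfies it after rescaling. Given an \emph{i.i.d.} sample $x_1,\dots,x_N$, put
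\[
v_i=\phi(x_i),\qquad V_i=v_iv_i^*,\qquad G=\EV V_1,\qquad \widehat G_N=\frac1N\sum_{i=1}^NV_i .
\]
The eigenvalues $\lambda_j$ of $G$ and $\widehat\lambda_j$ of $\widehat G_N$ are listed in decreasing order and padded with zeros. Each sequence has sum at most one. The nonzero $\widehat\lambda_j$ are the nonzero eigenvalues of $\mathbf K/N$, where $K_{ij}=\kappa(x_i,x_j)$. In expectation, \eqref{eq:source} is the Hoffman--Wielandt bound
\begin{equation}\label{eq:HW}
\EV\sum_j(\widehat\lambda_j-\lambda_j)^2\le\EV\|\widehat G_N-G\|_{\rm HS}^2\le\frac1N .
\end{equation}
The functionals of interest are
\[
\Phi_\alpha=\tr(G^\alpha)\quad(\alpha>0,\ \alpha\ne1),\qquad \Phi_1=-\tr(G\log G).
\]
When $\tr G=1$, the entropy of order $\alpha\neq1$ is $S_\alpha=(1-\alpha)^{-1}\log\Phi_\alpha$, and $S_1=\Phi_1$. We measure the effective dimension of $G$ by the nondecreasing function
\[
\nu(t)=\sum_j\min(1,t\lambda_j),
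\]
which satisfies $\nu(t)\le\min(t,\operatorname{rank}G)$ and $\nu(s)\le(1+s/t)\nu(t)$.

Logarithms are natural. Constants implied by $\lesssim$, and the meaning of ``large $N$'', depend only on the parameters $\alpha,\gamma,p,A$ of the statement concerned. They never depend on the kernel or the distribution.

\subsection{A Discrete Example: The Kronecker Kernel}\label{sec:example}
For $\kappa(x,y)=\mathbf 1\{x=y\}$ on the integers, the $\lambda_j$ are the sorted probabilities. Take the uniform distribution on $d$ points and let $d\to\infty$ with $N$ fixed. With probability tending to one the observations are distinct, so $\widehat\lambda_1=\dots=\widehat\lambda_N=1/N$. Hence, for $J\le N$ and $p,\alpha>1$, in probability,
\[
\sum_{j>J}(\widehat\lambda_j-\lambda_j)^2\to\frac{N-J}{N^2},\qquad
\|\widehat\lambda-\lambda\|_p\to N^{-(1-1/p)},\qquad
\tr(\widehat G_N^\alpha)-\Phi_\alpha\to N^{1-\alpha}.
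\]
The improvements below are thus out of reach of the Gram eigenvalues. The last limit also shows that the trace bound stated after \cite[Theorem 6.2]{SRP} fails for $1<\alpha<3/2$, a range containing the value $\alpha=1.01$ used in that paper's experiments.

%----------------------------------------------------------------------
\section{A Definition of Occupancy Counts using Products of Contractions}\label{sec:counts}
%----------------------------------------------------------------------
We look for a statistic that plays the role of the number of symbols seen more than $r$ times.

\begin{defi}
Let $\mathbf K$ be the Gram matrix of $n$ observations and $\mathbf U$ its strictly upper triangular part. The \emph{occupancy counts} $F_{n,0},\dots,F_{n,n-1}$ are the coefficients of the polynomial
\begin{equation}\label{eq:counts}
F_n(z)=\sum_{r=0}^{n-1}F_{n,r}z^r=\sum_{k=1}^n(z-1)^{k-1}\tr(\mathbf U^{k-1}\mathbf K).
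\end{equation}
\end{defi}

The traces in \eqref{eq:counts} are the sums over increasing cycles of \cite{KV},
\[
\tr(\mathbf U^{k-1}\mathbf K)=\sum_{i_1<\dots<i_k}K_{i_1i_2}\cdots K_{i_ki_1}=\sum_{i_1<\dots<i_k}\tr(V_{i_1}\cdots V_{i_k}),
\]
and $n$ matrix products suffice to compute them all. On the complexification of $\mathcal H$, let $A_i=I+(z-1)V_i$ and $W_k=A_1\cdots A_k$, with $W_0=I$. Expanding the product gives
\begin{equation}\label{eq:product}
(z-1)F_n(z)=\tr(W_n-I).
\end{equation}
For unit vectors $v_i$, such a product is known in operator theory as a Blaschke--Potapov product. For the Kronecker kernel, the right side of \eqref{eq:product} is $\sum_x(z^{n_x}-1)$, where $n_x$ is the multiplicity of $x$, and so $F_{n,r}=\#\{x:n_x>r\}$. In general the counts need not be integers or even positive, but they keep the properties that matter for estimation. Write
\[
B_{n,r}(x)=\binom nr x^r(1-x)^{n-r},\qquad \pi_{n,r}(x)=\sum_{s>r}B_{n,s}(x).
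\]

\begin{prop}\label{prop:counts}
The occupancy counts have the following properties.
\begin{enumerate}[(i)]
\item $\EV F_{n,r}=\sum_j\pi_{n,r}(\lambda_j)$.
\item For each $i$, $F_n=F^{(i)}+g_i$, where the polynomial $F^{(i)}$ does not depend on $x_i$, and the polynomial $g_i$ has degree less than $n$ and satisfies $|g_i(z)|\le1$ for $|z|\le1$.
\item $\sum_{i=1}^n\EV|g_i(z)|^2\le4\nu(n)/(1-|z|^2)$ for $|z|<1$.
\end{enumerate}
\end{prop}
\begin{proof}
By independence, $\EV\tr(\mathbf U^{k-1}\mathbf K)=\binom nk\sum_j\lambda_j^k$. Part (i) now follows from the generating function of the binomial tails,
\begin{equation}\label{eq:tails}
\sum_{r=0}^{n-1}\pi_{n,r}(x)z^r=\frac{(1-x+xz)^n-1}{z-1}=x\sum_{k=0}^{n-1}(1-x+xz)^k.
\end{equation}

Let $|z|\le1$ and $s=\|v_i\|^2\le 1$. The operator $A_i$ is the identity on $v_i^\perp$ and multiplies $v_i$ by $1-s+sz$. By convexity, $|1-s+sz|^2\le1-s(1-|z|^2)$. Therefore
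\begin{equation}\label{eq:defect}
I-A_iA_i^*\succcurlyeq(1-|z|^2)V_i\succcurlyeq0,
\end{equation}
and $A_i$ is a contraction. Expanding the $i$th factor in \eqref{eq:product} gives (ii), with $F^{(i)}$ computed from the sample without $x_i$ and
\[
g_i(z)=v_i^*A_{i+1}\cdots A_nA_1\cdots A_{i-1}v_i .
\]

For (iii), put $e_k=\EV\|W_{k-1}v_k\|^2$. Exchangeability gives $\EV|g_i(z)|^2\le e_n$. Removing the contraction $A_1$ gives $e_{k+1}\le\EV\|A_2\cdots A_kv_{k+1}\|^2=e_k$. By telescoping and \eqref{eq:defect},
\[
I-W_nW_n^*=\sum_{k=1}^nW_{k-1}(I-A_kA_k^*)W_{k-1}^*\succcurlyeq(1-|z|^2)\sum_{k=1}^nW_{k-1}V_kW_{k-1}^* .
\]
Take traces in an orthonormal eigenbasis $\{\psi\}$ of $G$. If $G\psi=\lambda\psi$, independence gives $\EV W_n^*\psi=(1-\lambda+\lambda\bar z)^n\psi$. Thus, by Jensen's inequality,
\[
(1-|z|^2)\,ne_n\le\sum_\psi\big(1-\EV\|W_n^*\psi\|^2\big)\le\sum_j\big(1-|1-\lambda_j+\lambda_jz|^{2n}\big).
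\]
Since $|1-\lambda_j+\lambda_jz|\ge1-2\lambda_j$, the $j$th term is at most $\min(1,4n\lambda_j)$.
\end{proof}

\subsection{Traces of Polynomials}
A real polynomial $q$ of degree at most $n$ with $q(0)=0$ has unique expansions
\begin{equation}\label{eq:expansion}
q=\sum_{r=0}^nb_rB_{n,r}=\sum_{r=0}^{n-1}\beta_r\pi_{n,r},\qquad b_0=0,\quad\beta_r=b_{r+1}-b_r .
\end{equation}
We estimate $\tr q(G)$ by $T_n[q]=\sum_r\beta_rF_{n,r}$.

\begin{prop}\label{prop:poly}
Let $M^2=\sum_r2^r\beta_r^2$. Then $\EV T_n[q]=\tr q(G)$ and $\Var T_n[q]\le8M^2\nu(n)$. Changing one observation changes $T_n[q]$ by at most $2M$.
\end{prop}
\begin{proof}
The mean is given by Proposition \ref{prop:counts}(i). Let $g_{i,r}$ be the coefficients of $g_i$. Then $T_n[q]-\sum_r\beta_rg_{i,r}$ does not depend on $x_i$, and
\[
\Big(\sum_r\beta_rg_{i,r}\Big)^2\le M^2\sum_r2^{-r}g_{i,r}^2=\frac{M^2}{2\pi}\int_{-\pi}^{\pi}\big|g_i(e^{\mathrm i\omega}/\sqrt2)\big|^2\,\mathrm d\omega .
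\]
Part (ii) gives the last claim. Part (iii) and the Efron--Stein inequality (Appendix \ref{app:conc}) give the variance bound.
\end{proof}

%----------------------------------------------------------------------
\section{Recovering the Spectrum from the Occupancy Counts}\label{sec:spectrum}
%----------------------------------------------------------------------
As in \cite{VV,KV,HJW}, we search for a spectrum whose expected statistics match the observed ones. Fix $\gamma\in(1/3,1/2]$; the bound below for such a $\gamma$ implies the bound for every larger one. Set
\[
\epsilon=\frac{3\gamma-1}{10},\qquad J=\lceil N^\gamma\rceil,\qquad \tau=\frac1J,\qquad h=2N^\epsilon\sqrt{\frac\tau N},\qquad L=Nh .
\]
Identify $\mathbf u\in\mathbb R^N$ with $u(z)=\sum_{r=0}^{N-1}u_rz^r$, and define the Hilbert norm
\[
\|\mathbf u\|_*^2=\frac1{2\pi}\int_{-\pi}^\pi|u(e^{\mathrm i\omega})|^2\frac{L}{1+L^2|1-e^{\mathrm i\omega}|^2}\,\mathrm d\omega .
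\]
The weight has mean $L/\sqrt{1+4L^2}\le1$, so $\|\mathbf u\|_*\le\max_{|z|=1}|u(z)|$. For $\beta\in\mathbb R^N$, extended by zeros to $\mathbb Z$, Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:dual}
\Big(\sum_r\beta_ru_r\Big)^2\le\|\mathbf u\|_*^2\Big(\frac1L\sum_r\beta_r^2+L\sum_{r\in\mathbb Z}(\beta_{r+1}-\beta_r)^2\Big).
\end{equation}

Let $\mathbf F=(F_{N,r})_r$, $\mathbf a(x)=(\pi_{N,r}(x)/x)_r$, and $t_i=i/N^2$. The estimator $\widetilde\lambda$ is obtained in three steps.
\begin{enumerate}
\item Minimize $\|\mathbf F-\sum_{i=1}^{N^2}w_i\mathbf a(t_i)\|_*^2$ subject to $w_i\ge0$ and $\sum_iw_i\le1$. This is a convex quadratic program. Let $\widetilde w$ be its solution of least Euclidean norm.
\item Let $\mu$ be the nonincreasing function on $(0,\infty)$ that equals $t_i$ on an interval of length $\widetilde w_i/t_i$, for each $i$, and is zero elsewhere. Note that $\int\mu\le1$.
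\item For $j\le J$, put $\widetilde\lambda_j=\widehat\lambda_j$. For $j>J$, put $\widetilde\lambda_j=\int_{j-1}^j[\mu(s)]_j\,\mathrm ds$, where $[x]_j$ is the point of $[\widehat\lambda_j-h,\widehat\lambda_j+h]$ nearest to $x$.
\end{enumerate}
Since $[x]_j$ lies between $x$ and $\widehat\lambda_j$, we always have $\|\widetilde\lambda\|_1\le2$.

To analyze the estimator, we bound a squared distance by a difference of traces. The following lemma is a truncated form of Rio's comparison between the Wasserstein and Zolotarev distances \cite{Rio}.

\begin{lmm}\label{lmm:rio}
Let $\mu,\lambda:(0,\infty)\to[0,1]$ be nonincreasing, with integrals at most one. There is a $1$-Lipschitz function $g$, with $|g|\le h$ and $g=0$ outside $(0,\tau)$, such that $f(x)=\int_0^xg$ satisfies
\[
\int_J^\infty\min\big(|\mu(s)-\lambda(s)|,2h\big)^2\,\mathrm ds\le4\int_0^\infty\big[f(\mu(s))-f(\lambda(s))\big]\,\mathrm ds .
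\]
\end{lmm}
\begin{proof}
Let $O_+$ be the set of $t\in(0,\tau)$ such that $\lambda(s)<t<\mu(s)$ for some $s$. Define $O_-$ with $\lambda$ and $\mu$ exchanged. These open sets are disjoint, because $\lambda(s)<t<\mu(s)$ and $\mu(s')<t<\lambda(s')$ would force both $s'<s$ and $s'>s$. Hence
\[
g(t)=\min\big(h,\operatorname{dist}(t,\mathbb R\setminus O_+)\big)-\min\big(h,\operatorname{dist}(t,\mathbb R\setminus O_-)\big)
\]
is $1$-Lipschitz, and $f(\mu(s))\ge f(\lambda(s))$ for every $s$. For $s>J$, both $\mu(s)$ and $\lambda(s)$ are at most $1/s<\tau$. The open interval between them then lies in $O_+$ or in $O_-$. If its length is $\Delta$,
\[
f(\mu(s))-f(\lambda(s))\ge\int_0^\Delta\min(h,t,\Delta-t)\,\mathrm dt\ge\tfrac14\min(\Delta,2h)^2.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:spectrum}
Let $1/3<\gamma\le1/2$ and let $N$ be large. For every kernel with $\kappa(x,x)\le1$ and every distribution,
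\begin{equation}\label{eq:main}
\sum_{j>J}(\widetilde\lambda_j-\lambda_j)^2\lesssim\frac1{N\log N}
\end{equation}
with probability at least $1-2\exp(-N^\epsilon/2)$. The same bound holds in expectation.
\end{thm}
\begin{proof}
\emph{The fitted counts.} By Proposition \ref{prop:counts}(ii), $\|g_i\|_*\le1$. The Efron--Stein inequality, applied to the coordinates in a basis orthonormal for $\|\cdot\|_*$, gives $\EV\|\mathbf F-\EV\mathbf F\|_*^2\le N$. Changing one observation changes this norm by at most $2$. By McDiarmid's inequality, $\|\mathbf F-\EV\mathbf F\|_*\le2N^{(1+\epsilon)/2}$ except with probability $\exp(-N^\epsilon/2)$.

Next, $\EV\mathbf F=\sum_j\lambda_j\mathbf a(\lambda_j)$, and \eqref{eq:tails} gives $\|\mathbf a'(x)\|_*\le2\sum_{k<N}k\le N^2$. Let $w_i$ be the sum of the $\lambda_j$ in $(t_{i-1},t_i]$. Then $w$ is feasible and $\|\sum_iw_i\mathbf a(t_i)-\EV\mathbf F\|_*\le1$. Since $\widetilde w$ is a minimizer, on the above event the vector $\mathbf u=\sum_i\widetilde w_i\mathbf a(t_i)-\EV\mathbf F$ satisfies
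\begin{equation}\label{eq:fit}
\|\mathbf u\|_*\le2\|\mathbf F-\EV\mathbf F\|_*+1\le5N^{(1+\epsilon)/2}.
\end{equation}

\emph{The Gram eigenvalues.} Put $Z_i=(G+\tau I)^{-1/2}(V_i-G)(G+\tau I)^{-1/2}$. Then $\|Z_i\|\le J$ and $\EV Z_i^2\preccurlyeq JG(G+\tau I)^{-1}$, an operator of norm at most $J$ and trace at most $J^2$. Let $\eta=N^\epsilon\sqrt{J/N}$, which is at most one for large $N$. Apply \eqref{eq:bernstein} with $R=J$, $\sigma^2=NJ$ and $t=N\eta$. Except with probability $16J\exp(-3N^{2\epsilon}/8)\le\exp(-N^\epsilon/2)$,
\[
-\eta(G+\tau I)\preccurlyeq\widehat G_N-G\preccurlyeq\eta(G+\tau I).
\]
As $\lambda_j\le\tau$ for $j>J$, the min-max principle yields
\begin{equation}\label{eq:window}
|\widehat\lambda_j-\lambda_j|\le\eta(\lambda_j+\tau)\le2\eta\tau=h\qquad(j>J).
\end{equation}
The rest of the argument is deterministic and assumes \eqref{eq:fit} and \eqref{eq:window}.

\emph{Reduction to a polynomial.} Put $\lambda(s)=\lambda_{\lceil s\rceil}$. By \eqref{eq:window}, $|[x]_j-\lambda_j|\le\min(|x-\lambda_j|,2h)$ for $j>J$. Jensen's inequality and Lemma \ref{lmm:rio} give
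\[
\sum_{j>J}(\widetilde\lambda_j-\lambda_j)^2\le4\int_0^\infty\big[f(\mu(s))-f(\lambda(s))\big]\,\mathrm ds .
\]
Let $m=\lfloor\frac12\sqrt{\epsilon N\log N}\rfloor$, and let $q$ be the polynomial that Lemma \ref{lmm:jackson} associates with $f$. Expand $q$ as in \eqref{eq:expansion} with $n=N$. Then
\[
\int_0^\infty\big[q(\mu(s))-q(\lambda(s))\big]\,\mathrm ds=\sum_i\frac{\widetilde w_i}{t_i}q(t_i)-\sum_jq(\lambda_j)=\sum_r\beta_ru_r .
\]
Since $|f(x)-q(x)|\lesssim x/m^2$, and $\mu$ and $\lambda$ have integrals at most one,
\begin{equation}\label{eq:split}
\sum_{j>J}(\widetilde\lambda_j-\lambda_j)^2\lesssim\frac1{m^2}+\Big|\sum_r\beta_ru_r\Big| .
\end{equation}

\emph{The coefficients.} Differentiating \eqref{eq:expansion} gives
\[
q'=N\sum_{r=0}^{N-1}\beta_rB_{N-1,r},\qquad q''=N(N-1)\sum_{r=0}^{N-2}(\beta_{r+1}-\beta_r)B_{N-2,r}.
\]
In particular, $\beta_0=q'(0)/N$ and $\beta_{N-1}=q'(1)/N$. Apply Lemma \ref{lmm:coef} to $q'$ and $q''$. Its exponential factor is at most $e^{8m^2/N}\le N^{2\epsilon}$, so the bounds of Lemma \ref{lmm:jackson} give
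\[
\sum_r\beta_r^2\lesssim N^{2\epsilon-1}h^2\tau,\qquad
\sum_{r\in\mathbb Z}(\beta_{r+1}-\beta_r)^2\lesssim N^{2\epsilon-3}\tau+\frac{h^2}{N^2}\lesssim N^{2\epsilon-3}\tau .
\]
By \eqref{eq:dual} and \eqref{eq:fit}, and because $3\gamma/2=1/2+5\epsilon$,
\[
\Big(\sum_r\beta_ru_r\Big)^2\lesssim N^{1+\epsilon}\cdot N^{2\epsilon-2}h\tau\lesssim N^{4\epsilon-3/2}\tau^{3/2}\le N^{-2-\epsilon}.
\]
Inserting this in \eqref{eq:split} proves \eqref{eq:main}. The bound in expectation follows because $\|\widetilde\lambda-\lambda\|_2\le3$ always.
\end{proof}

The first $J$ coordinates of $\widetilde\lambda$ are Gram eigenvalues and still obey \eqref{eq:source}. In norms stronger than $\ell_2$ their contribution is of lower order.

\begin{cor}\label{cor:lp}
Under the conditions of Theorem \ref{thm:spectrum}:
\begin{enumerate}[(i)]
\item For $1<p<2$, $\EV\|\widetilde\lambda-\lambda\|_p\lesssim(N\log N)^{-(1-1/p)}$.
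\item If $\operatorname{rank}G\le d$, then $\EV\sum_{j\le d}|\widetilde\lambda_j-\lambda_j|\lesssim\sqrt{d/(N\log N)}+N^{-(1-\gamma)/2}$.
\end{enumerate}
\end{cor}
\begin{proof}
For $1\le p<2$, \eqref{eq:HW} and H\"older's inequality bound the expected $\ell_p$ error of the first $J$ coordinates by $N^{-(1-1/p)}(J/N)^{1/p-1/2}$. On the remaining coordinates, combine \eqref{eq:main} with $\|x\|_p\le\|x\|_1^{2/p-1}\|x\|_2^{2-2/p}$ for (i), and with the Cauchy--Schwarz inequality for (ii).
\end{proof}

%----------------------------------------------------------------------
\section{Entropy Functionals based on the Occupancy Counts}\label{sec:entropy}
%----------------------------------------------------------------------
Let $D_k=\sum_j[1-(1-\lambda_j)^k]$, so that $0\le D_k\le\nu(k)$. For the Kronecker kernel, $D_k$ is the expected number of species in $k$ draws, and it is known that entropy can be written in terms of this curve \cite{Chao}. The power series of $x^\alpha$ and $-x\log x$ about $x=1$ give
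\begin{equation}\label{eq:series}
\Phi_\alpha=\sum_{k\ge1}c_kD_k,\qquad |c_k|\lesssim k^{-1-\alpha}.
\end{equation}
Here $c_k=(-1)^{k+1}\binom\alpha k$ for $\alpha\ne1$. For $\alpha=1$, $c_1=-1$ and $c_k=1/(k(k-1))$ when $k\ge2$. In this section we assume $\sum_kk^{-1-\alpha}\nu(k)<\infty$, which justifies the exchange of sums in \eqref{eq:series}. This is automatic if $\alpha>1$ or if $G$ has finite rank.

\subsection{Estimating $D_k$}
For $k\le N$, take $\lfloor N/k\rfloor$ disjoint blocks of $k$ observations, and let $\widehat D_k$ be the average of $F_{k,0}$ over the blocks. By Proposition \ref{prop:poly} with $q=\pi_{k,0}$ and $M=1$, this estimator is unbiased and has variance at most $16k\nu(k)/N$. Changing one observation changes it by at most $4k/N$.

For $k>N$ we must extrapolate. In the discrete case this is possible up to $k$ of order $N\log N$ \cite{OSW}. We use the truncated Chebyshev expansion of a power, in the probabilistic form of \cite{SV}. Let $n=\lfloor N/2\rfloor$, fix an integer $1\le m\le n$, and define
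\[
q_y(x)=1-(1-x)^n\cos(2y\theta),\qquad x=\sin^2\theta,\quad y=0,1,2,\dots
\]
This is a polynomial in $x$ of degree $n+y$ that vanishes at zero. Let $l=k-n$, and let $Y$ be the absolute deviation of a binomial $(2l,1/2)$ variable from its mean. Since $\cos^{2l}\theta=\EV\cos(2Y\theta)$, we have $1-(1-x)^k=\EV q_Y(x)$. We therefore put
\[
\widehat D_k=\sum_{y=0}^m\Pr[Y=y]\,T_{n+y}[q_y]+\Pr[Y>m]\,T_n[q_0],
\]
where $T_{n+y}$ uses the first $n+y$ observations.

\begin{prop}\label{prop:extra}
For $k>N$,
\[
0\le D_k-\EV\widehat D_k\le5\nu(k)e^{-m^2/(2k)},\qquad \Var\widehat D_k\le32e^{18m^2/N}\nu(N).
\]
Changing one observation changes $\widehat D_k$ by at most $4e^{9m^2/N}$.
\end{prop}
\begin{proof}
We have $q_y(x)-q_0(x)=2(1-x)^n\sin^2(y\theta)$, which lies between $0$ and $2\min(1,y^2x)$. Summing over the eigenvalues,
\[
0\le D_k-\EV\widehat D_k\le2\EV\big[\nu(Y^2)\mathbf 1\{Y>m\}\big]\le2\nu(k)\EV\big[(1+Y^2/k)\mathbf 1\{Y>m\}\big].
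\]
From $\EV Y^2=l/2$ and $\EV Y^4\le3l^2/4$ we get $\EV(1+Y^2/k)^2\le3$. Hoeffding's inequality gives $\Pr[Y>m]\le2e^{-m^2/k}$. The bound on the bias follows by the Cauchy--Schwarz inequality.

Taking the real part of $(\cos\theta+\mathrm i\sin\theta)^{2y}$ shows that the coefficients of $q_y$ in the basis $B_{n+y,r}$ are
\[
b_r=1-(-1)^r\rho_r,\qquad\rho_r=\binom{2y}{2r}\Big/\binom{n+y}r .
\]
For $r>y$, $\rho_r=0$. For $r\le y$, the bounds $\binom{n+y}r\ge n^r/r!$ and $(2r)!\ge2^r(r!)^2$ give $\rho_r\le(2y^2/n)^r/r!$. Since $n\ge N/3$, for $y\le m$ the constant of Proposition \ref{prop:poly} satisfies
\[
M\le\sum_r2^{r/2}(\rho_r+\rho_{r+1})\le2e^{2\sqrt2\,y^2/n}\le2e^{9m^2/N}.
\]
The other two claims follow, because $\widehat D_k$ is a convex combination of the $T_{n+y}[q_y]$.
\end{proof}

\subsection{The Trace of $G^\alpha$ and the von Neumann Entropy}
Define $\widetilde\Phi_\alpha=\sum_{k\ge1}c_k\widehat D_k$. The terms with $k>N$ combine into a weighted sum of the $m+1$ statistics $T_{n+y}[q_y]$, with weights that do not depend on the data.

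\begin{thm}\label{thm:entropy}
Let $\kappa(x,x)\le1$ and $\operatorname{rank}G\le d$, where $2\le d\le\infty$. Let $N$ be large and $m=\lfloor\frac13\sqrt{\zeta N\log N}\rfloor$, with $\zeta$ as specified below.
\begin{enumerate}[(i)]
\item If $\alpha>1$ and $\zeta=\alpha-1$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\widetilde\Phi_\alpha-\Phi_\alpha|\lesssim\frac{\min(d,N\log N)}{(N\log N)^\alpha}+\sqrt{\frac{\log(2/\delta)}N}.
\]
\item If $\alpha=1$ and $\zeta=1/8$, then
\[
\big(\EV(\widetilde\Phi_1-\Phi_1)^2\big)^{1/2}\lesssim\frac d{N\log N}+\frac{\log d}{\sqrt N}.
\]
\item If $1/2<\alpha<1$ and $\zeta=(2\alpha-1)/8$, then
\[
\big(\EV(\widetilde\Phi_\alpha-\Phi_\alpha)^2\big)^{1/2}\lesssim\frac d{(N\log N)^\alpha}+\frac{d^{1-\alpha}}{\sqrt N}.
\]
\item If $0<\alpha\le1/2$, $N\le d^A$ for a fixed $A>0$, and $\zeta=1/(4A)$, then the bound in (iii) holds without its second term.
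\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{eq:series} and Proposition \ref{prop:extra}, the absolute bias is at most a constant times $\sum_kk^{-1-\alpha}e^{-m^2/(2k)}\nu(k)$. Since $k^{-1-\alpha}e^{-m^2/(2k)}\lesssim m^{-2-2\alpha}$, the terms with $k<m^2$ contribute at most a constant times $m^{-2\alpha}\nu(m^2)$. As $\nu$ is nondecreasing,
\begin{equation}\label{eq:bias}
|\EV\widetilde\Phi_\alpha-\Phi_\alpha|\lesssim\sum_{k\ge m^2}k^{-1-\alpha}\nu(k).
\end{equation}
This is $\lesssim d(N\log N)^{-\alpha}$ in all cases, and also $\lesssim(N\log N)^{1-\alpha}$ when $\alpha>1$.

Note that $e^{9m^2/N}\le N^\zeta$. In case (i), changing one observation therefore changes $\widetilde\Phi_\alpha$ by at most a constant times
\[
\frac1N\sum_{k\le N}k^{-\alpha}+N^{\zeta-\alpha}\lesssim\frac1N,
\]
and McDiarmid's inequality completes the proof.

In the other cases we add the standard deviations of the terms:
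\begin{equation}\label{eq:sd}
(\Var\widetilde\Phi_\alpha)^{1/2}\lesssim\frac1{\sqrt N}\sum_{k\le N}k^{-1/2-\alpha}\sqrt{\nu(k)}+N^{\zeta-\alpha}\sqrt{\nu(N)} .
\end{equation}
For $1/2<\alpha\le1$, the sum is at most $\sum_{k\le d}k^{-\alpha}+\sqrt d\sum_{k>d}k^{-1/2-\alpha}$. This is $\lesssim\log d$ in case (ii) and $\lesssim d^{1-\alpha}$ in case (iii). Since $\alpha-1/2=4\zeta$, the square of the last term of \eqref{eq:sd} is at most
\[
dN^{-\alpha-2\zeta}\cdot N^{-1/2}\lesssim\big(d(N\log N)^{-\alpha}+N^{-1/2}\big)^2 .
\]
In case (iv), the first term of \eqref{eq:sd} is $\lesssim\sqrt d\,N^{-\alpha}\log N$, and $\sqrt d\ge N^{2\zeta}$. Both terms are then $\lesssim dN^{-\alpha-\zeta}$.
\end{proof}

The estimator does not require $d$, and the bounds \eqref{eq:bias} and \eqref{eq:sd} remain valid in infinite rank.

Suppose that $\tr G=1$ and $d<\infty$. Then $\Phi_\alpha\ge d^{1-\alpha}$ for $\alpha>1$ and $\Phi_\alpha\ge1$ for $\alpha<1$. Theorem \ref{thm:entropy} therefore estimates $S_\alpha$ to any fixed accuracy and confidence from $O(d/\log d)$ observations when $1\le\alpha<3/2$, and from $O(d^{1/\alpha}/\log d)$ observations when $\alpha<1$. By contrast, the entropy of a normalized Gram matrix never exceeds $\log N$, so it needs a sample size proportional to $d$ when $G=I/d$.

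%----------------------------------------------------------------------
\section{Optimality of the Rates}\label{sec:lower}
%----------------------------------------------------------------------
Most of the lower bounds are inherited from the discrete case. We use the following published results for $N$ observations from an unknown distribution on $d$ points.
\begin{enumerate}[(a)]
\item If $N\gtrsim d/\log d$, the minimax expected $\ell_1$ error for the sorted probabilities is $\gtrsim\sqrt{d/(N\log N)}$ \cite[Theorem 1]{HJW}.
\item If $1<\alpha<3/2$ and $d$ is a suitable multiple of $N\log N$, the minimax root mean square error for $\Phi_\alpha$ is $\gtrsim(N\log N)^{1-\alpha}$ \cite[Theorem 4]{JVHW}.
\item If $0<\alpha\le1$ and $N\gtrsim d^{1/\alpha}/\log d$, with $\log N\lesssim\log d$ when $\alpha\le1/2$, the minimax root mean square error for $\Phi_\alpha$ has the order of the bounds in Theorem \ref{thm:entropy}(ii)--(iv) \cite[Theorems 1 and 2]{JVHW}, \cite{WY}.
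\end{enumerate}

\begin{prop}\label{prop:lower}
Let $\kappa$ be the Kronecker kernel, or a Gaussian kernel of fixed width on $\mathbb R$, and let $N$ be large. For every estimator $\lambda'$ of the spectrum, with suprema taken over all distributions:
\begin{enumerate}[(i)]
\item $\sup\EV\sum_{j>J}(\lambda'_j-\lambda_j)^2\gtrsim1/(N\log N)$ if $J=\lceil N^\gamma\rceil$ with $\gamma<1$;
\item $\sup\EV\sum_{j>J}(\lambda'_j-\lambda_j)^2\gtrsim1/N$ if $J=\lceil N^{1/3}\rceil$;
\item $\sup\EV\|\lambda'-\lambda\|_p\gtrsim(N\log N)^{-(1-1/p)}$ for $1<p<2$.
\end{enumerate}
Moreover, for $\alpha>1$ the minimax root mean square error for $\Phi_\alpha$ has order $(N\log N)^{1-\alpha}+N^{-1/2}$. In the ranges of (c), the rates in Theorem \ref{thm:entropy}(ii)--(iv) are minimax over distributions with $\operatorname{rank}G\le d$.
\end{prop}
\begin{proof}
Consider first the Kronecker kernel. Let $R$ be the supremum in (i), and take $d=N$. Replacing the first $J$ coordinates of $\lambda'$ by those of $\widehat\lambda$ gives an estimator of the sorted probabilities with expected $\ell_1$ error at most $\sqrt{J/N}+\sqrt{NR}$. Hence (i) follows from (a). Part (iii) follows from (a) with $d$ of order $N\log N$, and from $\|x\|_p\ge d^{1/p-1}\|x\|_1$ on $\mathbb R^d$.

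For (ii), let $d=3J$ and take probabilities $P_j$ proportional to $2d-j$ for $1\le j\le d$. Then $P_j\ge1/(2d)$ and $P_j-P_{j+1}\ge1/(2d^2)$. Put $\eta=1/(4d^2)$. For $\sigma\in\{-1,1\}^J$, add $\sigma_i\eta$ to $P_{J+2i-1}$ and subtract it from $P_{J+2i}$. The probabilities remain sorted and at least $1/(4d)$. If two sign vectors differ in one place, the $\chi^2$ divergence between their distributions is at most $32d\eta^2\le2/(27N)$. By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation. Assouad's lemma now bounds the risk below by a constant times $J\eta^2\gtrsim1/N$.

The lower bounds for $\Phi_\alpha$ are (b) and (c), except for the term $N^{-1/2}$ when $\alpha>1$. That term follows from Le Cam's two-point bound for Bernoulli distributions with parameters $1/4$ and $1/4+1/(4\sqrt N)$. The upper bound in mean square follows by integrating Theorem \ref{thm:entropy}(i) over $\delta$.

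For each $N$, all these arguments use a finite alphabet $\{1,\dots,d\}$. For the Gaussian kernel, place the mass $P_j$ at the point $ja$. The sample carries the same information as before, and the nonzero eigenvalues of $G$ are those of the matrix $(\sqrt{P_iP_j}\,\kappa(ia,ja))_{i,j\le d}$. As $a\to\infty$, this matrix tends to $\operatorname{diag}(P)$ uniformly in $P$. The quantities being estimated are uniformly continuous functions of it, so the lower bounds persist.
\end{proof}

%----------------------------------------------------------------------
\section{Conclusions}
%----------------------------------------------------------------------
A Gram matrix has occupancy counts whose means are those of a discrete sample drawn from the spectrum of $G$, and whose generating polynomial changes little when one observation is replaced. With these counts, the dimension-free convergence theorem of \cite{SRP} gains a factor $\log N$ in sample size outside the leading $N^\gamma$ eigenvalues, for every $\gamma>1/3$ and for no smaller exponent. The minimax rates for discrete entropy and power sums also extend to all bounded kernels. We have not optimized the constants or tested the estimators numerically. For $\alpha\ge3/2$, our results are optimal for $\tr(G^\alpha)$ but do not determine the sample size needed for its logarithm.

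\appendix
%----------------------------------------------------------------------
\section{Auxiliary Results}
%----------------------------------------------------------------------
\subsection{Concentration Inequalities}\label{app:conc}
Let $Z$ be a function of $N$ independent observations. The Efron--Stein inequality states that $\Var Z\le\sum_i\EV(Z-Z^{(i)})^2$ whenever $Z^{(i)}$ does not depend on the $i$th observation. McDiarmid's inequality states that $\Pr[Z-\EV Z>t]\le\exp(-2t^2/(Nc^2))$ if changing one observation changes $Z$ by at most $c$. Both can be found in \cite{BLM}.

Let $Z_i$ be independent, centered, self-adjoint Hilbert--Schmidt operators with $\|Z_i\|\le R$. Put $\Sigma=\sum_i\EV Z_i^2$ and suppose $\|\Sigma\|\le\sigma^2$. For $t\ge\sigma+R/3$,
\begin{equation}\label{eq:bernstein}
\Pr\Big[\Big\|\sum_iZ_i\Big\|>t\Big]\le8\Big(1+\frac{\tr\Sigma}{\sigma^2}\Big)\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).
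\end{equation}
For matrices, this is \cite[Theorem 7.7.1]{Tropp} applied to $\pm Z_i$, with the largest eigenvalue of $\Sigma$ raised to $\sigma^2$. The hypotheses are preserved by compression to finite-dimensional subspaces, and the operator case follows in the limit.

\subsection{Coefficients in the Bernstein Basis}
The next lemma rests on the eigenvalues of the Bernstein--Durrmeyer operator, computed in \cite{Derr}. A similar coefficient bound is used in \cite{VKVK}.

\begin{lmm}\label{lmm:coef}
If $q=\sum_{r=0}^nb_rB_{n,r}$ has degree at most $m\le n/2$, then
\[
\sum_rb_r^2\le(n+1)e^{4m^2/n}\int_0^1q(x)^2\,\mathrm dx .
\]
\end{lmm}
\begin{proof}
Put $(Su)_r=(n+1)\int_0^1uB_{n,r}$ and $\mathcal Mu=\sum_r(Su)_rB_{n,r}$. The operator $\mathcal M$ is self-adjoint on $L^2[0,1]$, and $\|Su\|_2^2=(n+1)\langle u,\mathcal Mu\rangle$. For $u=x^k$,
\[
(Su)_r=\frac{(r+1)\cdots(r+k)}{(n+2)\cdots(n+k+1)} .
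\]
By the factorial moments of the binomial distribution, $\mathcal Mx^k$ has degree $k$ and leading coefficient $\prod_{i=0}^{k-1}(n-i)/(n+2+i)$. These products, for $k\le m$, are thus the eigenvalues of $\mathcal M$ on polynomials of degree at most $m$. Their reciprocals are at most
\[
\prod_{i=0}^{m-1}\Big(1+\frac{2i+2}{n-i}\Big)\le e^{2m(m+1)/n}\le e^{4m^2/n}.
\]
Take $u=\mathcal M^{-1}q$ in that space. Then $b=Su$ and $\|b\|_2^2=(n+1)\langle\mathcal M^{-1}q,q\rangle$.
\end{proof}

\subsection{Polynomial Approximation Near the Origin}
We use a Jackson kernel and keep track of where the derivatives of the approximation are concentrated.

\begin{lmm}\label{lmm:jackson}
Let $m\ge3$ and $m^{-2}\le\tau\le1$. Let $g$ be $1$-Lipschitz, with $|g|\le h$ and $g=0$ outside $(0,\tau)$, and let $f(x)=\int_0^xg$. There is a polynomial $q$ of degree at most $m$ with $q(0)=0$ such that, on $[0,1]$ and with absolute constants,
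\[
|q(x)-f(x)|\lesssim\frac x{m^2},\qquad|q'|\le h,\qquad\int_0^1(q')^2\lesssim h^2\tau,\qquad\int_0^1(q'')^2\lesssim\tau .
\]
\end{lmm}
\begin{proof}
Let $l=\lfloor m/3\rfloor$, and let $\xi\in[-\pi/2,\pi/2]$ have density proportional to $(\sin l\xi/\sin\xi)^6$. This function is $\lesssim\min(l,1/|\xi|)^6$ and has integral $\gtrsim l^5$. Hence $\EV\xi=0$ and $\EV|\xi|^k\lesssim m^{-k}$ for $k=1,2,3$.

Write $x=\sin^2\theta$ with $\theta\in[0,\pi/2]$, and put $\bar g(u)=g(\sin^2u)$. The density of $\xi$ is a cosine polynomial in $2\xi$ of degree less than $m$, and $\bar g$ is even and $\pi$-periodic. Therefore $\EV\bar g(\theta+\xi)$ is a polynomial in $x$ of degree less than $m$. Take it as $q'(x)$, with $q(0)=0$. Clearly $|q'|\le h$. Almost everywhere,
\begin{equation}\label{eq:gprime}
|\bar g'(u)|\le|\sin2u|\,\mathbf 1\{\sin^2u<\tau\}\le2|u| .
\end{equation}

For fixed $\theta$, we have $q(x)-f(x)=\EV H(\xi)-H(0)$, where $H(t)=\int_0^\theta\bar g(u+t)\sin2u\,\mathrm du$. Differentiating and integrating by parts,
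\[
H'(t)=\int_0^\theta\bar g'(u+t)\sin2u\,\mathrm du=\bar g(\theta+t)\sin2\theta-2\int_0^\theta\bar g(u+t)\cos2u\,\mathrm du .
\]
By \eqref{eq:gprime}, the first expression gives $|H'(t)|\le2\theta^2(\theta+|t|)$. The second shows that $H'$ is Lipschitz, with $|H''(t)|\le8\theta(\theta+|t|)$ almost everywhere. Since $\EV\xi=0$,
\[
|q(x)-f(x)|\le\min\Big(2\theta^2\EV\big[|\xi|(\theta+|\xi|)\big],\ 4\theta\EV\big[\xi^2(\theta+|\xi|)\big]\Big).
\]
Using the first bound for $\theta\le1/m$ and the second for $\theta>1/m$ gives $|q(x)-f(x)|\lesssim\theta^2/m^2\lesssim x/m^2$.

Next, let $\chi(x)=\Pr[\sin^2(\theta+\xi)<\tau]$. For fixed $\xi$, this inequality holds on a set of $\theta$ of measure at most $\pi\sqrt\tau$, and on that set $\mathrm dx/\mathrm d\theta=\sin2\theta\le2(\sqrt\tau+|\xi|)$. Hence
\[
\int_0^1\chi(x)\,\mathrm dx\le2\pi\sqrt\tau\,(\sqrt\tau+\EV|\xi|)\lesssim\tau .
\]
As $(q')^2\le h^2\chi$, the third claim follows.

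Finally, $q''(x)\sin2\theta=\EV\bar g'(\theta+\xi)$ and $|\sin2(\theta+\xi)|\le\sin2\theta+2|\xi|$. On the interval $\mathcal I=[1/(4m^2),1-1/(4m^2)]$ we have $\sin2\theta\ge1/(2m)$. By \eqref{eq:gprime} and the Cauchy--Schwarz inequality,
\[
q''(x)^2\le\EV(1+4m|\xi|)^2\,\chi(x)\lesssim\chi(x)\qquad(x\in\mathcal I).
\]
Expansion in Legendre polynomials shows that $\max_{[0,1]}u^2\le m^2\int_0^1u^2$ for every polynomial $u$ of degree less than $m$. The complement of $\mathcal I$ has length $1/(2m^2)$, so it carries at most half of $\int_0^1(q'')^2$. This proves the last claim.
\end{proof}

\end{document}
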